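# A Log-Normal Threshold for Bernstein Inequalities in High-dimensional Nonlinear Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Chen and Wu proved dimension-free Bernstein-type inequalities for nonlinear vector autoregressions whose matrix of Lipschitz constants has row sums below one. For bounded test functions they need only two moments. We determine how far this extends to contraction in the spectral norm. Our models are additive, the Jacobian has spectral norm at most $\rho<1$, and the matrix of second derivatives has spectral norm at most a fixed $\kappa>0$. The innovation coordinates are i.i.d. copies of a variable $\xi$ with finite variance. Put $a=\liminf_{x\to\infty}\{-\log\mathbb P(|\xi|>x)\}/\log^2x$. If $\rho<e^{-1/a}$, sums of bounded, componentwise Lipschitz functions obey a dimension-free exponential inequality without logarithmic factors. If $\rho>e^{-1/a}$, an explicit network shows that even the weak law of large numbers is not uniform in the dimension $p$. For log-normal innovations with log-variance $\sigma^2$, the threshold is $e^{-2\sigma^2}$, and above it the worst-case variance is $\exp\{(2+o(1))\sqrt{(2\sigma^2+\log\rho)\log p}\}$. For Student innovations the dimension-free inequality fails at every $\rho>0$.

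## 1 Introduction

Vector autoregressive (VAR) models are fitted to gene networks, brain recordings and economic panels, often with more series than time points. Their theory rests on tail bounds for time averages, and the constants in these bounds should not grow with the number of series. Some form of stability is needed for this. For linear models, stability is usually expressed through spectral quantities, which allow interactions of opposite signs to cancel (Basu and Michailidis, 2015; Han, Lu and Liu, 2015).

Han, Chen and Wu (2025), henceforth HCW, studied the nonlinear model
$$X_t=h(X_{t-1})+\epsilon_t,\qquad X_t\in\mathbb R^p.\tag{1}$$
They assume $|h_j(x)-h_j(y)|\le\sum_kH_{jk}|x_k-y_k|$, where every row sum of $H$ is at most $\rho<1$. Their Theorem 1 gives dimension-free Bernstein-type inequalities for
$$S_n(g)=\sum_{t=1}^n\{g(X_t)-\mathbb Eg(X_t)\}.$$
Finite variance of the innovations suffices for bounded Lipschitz $g$, and an exponential moment suffices for unbounded Lipschitz $g$.

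The row-sum condition ignores cancellation. Take $h(x)=\rho Q\tanh(x)$, where $Q$ is an orthogonal matrix with entries $\pm p^{-1/2}$. This map contracts Euclidean distances by the factor $\rho$, yet the row sums of $H^m$ are $(\rho\sqrt p)^m$. It is natural to ask whether the inequalities of HCW hold under spectral contraction.

For Gaussian innovations they do, by Gaussian concentration; see Djellout, Guillin and Wu (2004). For general innovations, the bounds of Dedecker and Fan (2015) involve the norm of the whole innovation vector, which has order $\sqrt p$. This dependence on $p$ cannot be removed for all Lipschitz maps. Dimension-free concentration of a product measure is equivalent to a Poincaré inequality (Gozlan, Roberto and Samson, 2015), which excludes both discrete and heavy-tailed laws. Barthe, Cattiaux and Roberto (2005) give dimension-dependent bounds for heavy tails. Coordinatewise nonlinearities have also been studied, by Zou and Vershynin (2026) for Gaussian vectors and by Vardi, Shamir and Srebro (2022) for the sample complexity of spectrally bounded networks. None of these results decides the question for the additive models that motivate HCW.

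We answer it for smooth additive models with i.i.d. innovation coordinates. Let $\xi$ denote one coordinate, write $\bar F(x)=\mathbb P(|\xi|>x)$, and set
$$a=\liminf_{x\to\infty}\frac{-\log\bar F(x)}{\log^2x}\in[0,\infty],\qquad \rho_c=e^{-1/a}\in[0,1].\tag{2}$$
For every law with finite variance, the dimension-free inequality holds when $\rho<\rho_c$ and fails when $\rho>\rho_c$. We do not decide whether it holds at $\rho=\rho_c$. In particular, having all polynomial moments is not enough.

For two standard families we also find the size of the failure. In the table, $K_p$ is the best constant in the bound $2\exp\{-z^2/(K_pn)\}$ for bounded test functions, and $V_p$ is the worst-case value of $n^{-1}\operatorname{Var}S_n(g)$.

| Law of $\xi$ | $\rho_c$ | $K_p$ for $\rho>\rho_c$ | $V_p$ for $\rho>\rho_c$ |
|---|---|---|---|
| Bounded or sub-Weibull | $1$ | – | – |
| Log-normal, log-variance $\sigma^2$ | $e^{-2\sigma^2}$ | $\asymp\sqrt{\log p}$ | $\exp\{(2+o(1))\sqrt{\log(\rho/\rho_c)\log p}\}$ |
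| Student $t_q$, $q>2$ | $0$ | $\asymp\log p$ | $p^{2/q+o(1)}$ |

The threshold has a simple explanation. One smooth additive layer can detect a shock of size $A$ in any one of about $A^2$ inputs, and it passes on a shock of size $\rho A$. Before the shock fades, successive layers can search
$$A^2(\rho A)^2(\rho^2A)^2\cdots\approx\exp\{\log^2A/\log(1/\rho)\}$$
inputs. Concentration fails when this number exceeds $1/\bar F(A)$. Our upper bound shows that no other smooth additive network gives a lower threshold.

Section 2 states the inequalities below the threshold. Section 3 constructs the network and gives the lower bounds and sharp rates. Section 4 contains the proofs.

Throughout, $\lambda=\log(1/\rho)$, and $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. The constants $c,C>0$ may change from line to line. They may depend on $\rho$, $\kappa$, the law of $\xi$ and other fixed parameters, but not on $n,p,h$ or $g$.

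## 2 Bernstein Inequalities for Spectrally Stable VAR Processes

We work with model (1) under three assumptions.

**Assumption 1.** The map $h$ is additive: $h_j(x)=\sum_{k=1}^ph_{jk}(x_k)$, with $C^2$ links $h_{jk}$. For fixed $\rho\in(0,1)$ and $\kappa>0$,
$$\sup_x\big\|(h'_{jk}(x_k))_{j,k}\big\|\le\rho,\qquad \sup_x\big\|(h''_{jk}(x_k))_{j,k}\big\|\le\kappa.\tag{3}$$
We write $\mathcal H_p$ for this class.

The class contains every recurrent network $h(x)=W\phi(x)+b$ with $\|W\|\le\rho$, where $\phi$ is a $C^2$ function applied coordinatewise, $|\phi'|\le1$ and $|\phi''|\le\kappa$.

**Assumption 2.** The variables $\epsilon_t^{(j)}$, $t\in\mathbb Z$, $j\le p$, are i.i.d. copies of $\xi$, and $\mathbb E\xi^2<\infty$.

Since $h$ is a Euclidean contraction, (1) has a unique stationary solution, which is a square integrable function of $(\epsilon_s)_{s\le t}$ (Diaconis and Freedman, 1999). We always use this solution. The mean of $\xi$ is immaterial, because it can be absorbed in $h$.

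**Assumption 3.** The test function satisfies $|g(x)-g(y)|\le\sum_jG_j|x_j-y_j|$, with $G_j\ge0$ and $\sum_jG_j\le1$. We write $\mathcal G_p$ for this class.

This is the class of HCW, normalized to $\tau=1$. Let $V_p$ be the supremum of $n^{-1}\operatorname{Var}S_n(g)$ over $n\ge1$, $h\in\mathcal H_p$ and $g\in\mathcal G_p$. Let $K_p$ be the infimum of the constants $K$ such that
$$\mathbb P(|S_n(g)|\ge z)\le2\exp\{-z^2/(Kn)\}\tag{4}$$
for all $n\ge1$, $z\ge0$, $h\in\mathcal H_p$, and all $g\in\mathcal G_p$ with $|g|\le1$. Such functions have $|S_n(g)|\le2n$. Hence (4) is equivalent, up to constants, to Theorem 1(i) of HCW with $\tau=M=1$. Adding pure noise coordinates shows that $V_p$ and $K_p$ are nondecreasing in $p$.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(i) If $\rho<\rho_c$, then $\sup_pK_p<\infty$ and $\sup_pV_p<\infty$.*

*(ii) If $\mathbb Ee^{c_0|\xi|}<\infty$ for some $c_0>0$, then for every $g\in\mathcal G_p$, bounded or not,*
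$$\mathbb P(|S_n(g)|\ge z)\le2\exp\Big\{-\frac{z^2}{C(n+z)}\Big\},\qquad z\ge0.$$

**Remark 1.** Neither Assumption 1 nor the row-sum condition implies the other. HCW allow dependent innovation coordinates, which a spectral condition cannot accommodate. If all coordinates of $\epsilon_t$ coincide, the linear map with $h_1(x)=\rho(p-1)^{-1/2}\sum_{k\ge2}x_k$ and all other components zero already gives variance of order $p$.

**Proof Sketch.** We perturb each of the $p$ innovations at one time separately, and collect the responses $l$ steps later as the columns of a matrix $\Delta_l$. Contraction bounds each column. Additivity bounds the nonlinear error through the entrywise square of $\Delta_l$, which gives a recursion for $\|\Delta_l\|$. For perturbations of size at most $x$, its solution is $\rho^l\Gamma_l(x)$, where
$$\Gamma_l(x)=x\prod_{m=0}^{l-1}\Big(1+\frac{\kappa x\rho^{m-1}}2\Big),\qquad \Gamma=\lim_{l\to\infty}\Gamma_l.\tag{5}$$
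The function $\Gamma(x)^2$ grows like $\exp(\log^2x/\lambda)$. Taking $x$ to be the largest innovation would bring back a dependence on $p$. We avoid this by symmetry: in the Efron–Stein inequality, it suffices to count replacements that increase the absolute value.

**Remark 2.** The proof of (i) uses only $\mathbb E\Gamma(2|\xi|)^2<\infty$. For linear models one may take $\kappa=0$, so finite variance suffices. The tail condition also disappears if all links are supported in a fixed interval $[-b,b]$, as in the estimation theory of HCW. In that case $h$ is unchanged by clipping its argument to this interval, so $\Gamma(2b)$ can replace $\Gamma(2|\xi|)$ at all positive lags. The threshold concerns the setting of their Section 2, which has no support restriction.

## 3 Lower bounds for additive nonlinear VAR models

In this section we first build a network that turns rare shocks into typical fluctuations. We then convert these fluctuations into long memory of a bounded statistic.

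### 3.1 The model

A *readout* of $h\in\mathcal H_p$ is an additive $C^2$ function $u(x)=\sum_ku_k(x_k)$ with three properties:

- it involves only coordinates on which $h$ does not depend;
- $\|(u_k'(x_k))_k\|\le1$ and $\|(u_k''(x_k))_k\|\le\kappa$ for all $x$;
- the variables $U_t=u(X_t)$ are i.i.d. in $t$.

The readout has a *$(B,\delta)$-gap* if $\mathbb P(U_t\le0)\ge\delta$ and $\mathbb P(U_t\ge B)\ge\delta$.

Suppose $\rho>\rho_c$, that is, $a\lambda<1$. Fix $0<\gamma<\sqrt{1-a\lambda}$. Choose $\theta\in(0,1)$ and $\eta\in(0,1/8)$ so that, with $r=\rho(1-3\eta)$,
$$\theta(1-\gamma^2)>a\log(1/r).\tag{6}$$
If $a=0$, take $\theta=1/6$. Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ such that
$$\chi(y)=0\ \text{ for }|y|\le\eta,\qquad \chi(y)=1\ \text{ for }|y|\ge1-\eta,\qquad |\chi'|\le(1-3\eta)^{-1}.$$
Let $A\to\infty$ along a sequence for which, with $L=\log A$,
$$-\log\bar F(A)=(a+o(1))L^2.\tag{7}$$

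*Leaves.* Cut $[A/2,A]$ into $\lceil L^3\rceil$ intervals of equal length $w$. By (7), for large $A$ one of them, say $[x_0,x_0+w]$, satisfies $\bar F(x_0+w)\ge\bar F(x_0)/2$. Let $N$ be the power of two with $1/4<N\bar F(x_0)\le1/2$. There are $N$ leaves. Each is a coordinate $j$ with $h_j=0$, and its output is
$$A_0\,\chi\big((|x_j|-x_0)_+/w\big),\qquad A_0=(1-3\eta)w.$$

*Levels.* Put $A_l=r^lA_0$, and let $k_l^*$ be the largest power of two not exceeding $A_l^{2\theta}$. Let $D$ be the first index with $k_1^*\cdots k_D^*\ge N$; the proof will show that it exists. Set $k_l=k_l^*$ for $l<D$, and $k_D=N/(k_1\cdots k_{D-1})$. Arrange the leaves in a tree whose vertices at level $l$, called gates, have $k_l$ children.

*Gates.* Let $Q_k$ be an orthogonal $k\times k$ matrix with entries $\pm k^{-1/2}$, which exists when $k$ is a power of two. A gate $v$ at level $l$ owns $k_l$ new coordinates $x_{v,j}$. If its children have outputs $u_1,\dots,u_{k_l}$, its dynamics and its output are
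$$h_{v,j}(x)=\rho\sum_i(Q_{k_l})_{ji}\,u_i(x),\qquad u_v(x)=\frac{A_l}{k_l}\sum_j\chi(x_{v,j}/y_l),\qquad y_l=\frac{\rho A_{l-1}}{\sqrt{k_l}}.\tag{8}$$

A shock in any one child is thus spread evenly over the coordinates of the gate, rectified, and collected again. Every coordinate receives its own innovation. The gate tolerates these because it carries one bit on many wires, as in the multiplexing of von Neumann (1956).

**Proposition 1.** *For all large $A$ in the sequence (7), this network belongs to $\mathcal H_p$ for some $p\le3/\{2\bar F(A)\}$. The output of its root is a readout with an $(A^\gamma,1/20)$-gap.*

The next proposition stores a string of past bits in the digits of one contracting coordinate. This encoding is familiar from Siegelmann and Sontag (1995).

**Proposition 2.** *Fix $\delta>0$. Suppose that $h\in\mathcal H_p$ has a readout with a $(B,\delta)$-gap, where $B$ is sufficiently large. Then there is a model in $\mathcal H_{p+2}$ in which one coordinate has variance at least $cB^2$. In the same model, some $1$-Lipschitz function $g$ of a single coordinate, with $|g|\le1$, satisfies*
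$$\mathbb P(|S_n(g)|\ge n/2)\ge1/2\qquad\text{for all }1\le n\le c\log B.$$
*In particular, $V_{p+2}\ge cB^2$ and $K_{p+2}\ge c\log B$.*

### 3.2 Asymptotic properties

The two propositions give the converse to Theorem 1(i).

**Theorem 2.** *Suppose Assumption 2 holds, $\rho_c<\rho<1$ and $\kappa>0$. Fix $0<\gamma<\sqrt{1-a\lambda}$. For all large $A$ in a sequence satisfying (7), and all $p\ge2/\bar F(A)$,*
$$V_p\ge cA^{2\gamma},\qquad K_p\ge c\log A.$$
*Hence $V_p\to\infty$ and $K_p\to\infty$. Moreover, for every $n$ there are $p$, $h\in\mathcal H_p$ and $g\in\mathcal G_p$ with $|g|\le1$ such that $\mathbb P(|S_n(g)|\ge n/2)\ge1/2$.*

The last statement rules out every dimension-free rate of convergence for $S_n(g)/n$, however slow. The quantitative bounds are sharp for the standard heavy-tailed laws.

**Theorem 3.** *Fix $\rho\in(0,1)$ and $\kappa>0$.*

*(i) If $\log\xi\sim N(0,\sigma^2)$ with $\sigma>0$, then $\rho_c=e^{-2\sigma^2}$ and*
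$$\lim_{p\to\infty}\frac{\log V_p}{\sqrt{\log p}}=2\sqrt{(2\sigma^2+\log\rho)_+}.$$
*If $\rho>\rho_c$, then $K_p\asymp\sqrt{\log p}$.*

*(ii) If $\xi$ has the Student law with $q>2$ degrees of freedom, then $\rho_c=0$, $V_p=p^{2/q+o(1)}$ and $K_p\asymp\log p$.*

Finally, the bound on second derivatives in Theorem 1 cannot be relaxed to a lower Hölder order, even for bounded innovations.

**Proposition 3.** *Let $\xi$ be uniform on $\{-1,1\}$ and let $1\le\beta<2$. Replace the second condition in (3) by $\|J(x)-J(y)\|\le\kappa\|x-y\|_\infty^{\beta-1}$, where $J$ is the Jacobian of $h$. For the resulting class, and every $\rho\in(0,1)$ and $\kappa>0$, we have $V_p\ge cp^{1-\beta/2}$ and $K_p\asymp\log p$ as $p\to\infty$.*

## 4 Proofs

We use the following standard facts; see Boucheron, Lugosi and Massart (2013). Let $f$ be a function of independent variables, and let a subscript $i$ denote integration over the $i$th variable only. Write $\operatorname{Ent}Y=\mathbb EY\log Y-\mathbb EY\log\mathbb EY$.

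- *Efron–Stein:* $\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}_if$. By martingale convergence, this holds for countably many variables when $f\in L^2$.
- *Subadditivity of entropy:* $\operatorname{Ent}e^f\le\sum_i\mathbb E\operatorname{Ent}_ie^f$.
- *Herbst:* if $\operatorname{Ent}e^{\omega f}\le b\omega^2\mathbb Ee^{\omega f}$ for $|\omega|\le\omega_0$, then $\log\mathbb Ee^{\omega(f-\mathbb Ef)}\le b\omega^2$ in the same range.
- *Poincaré:* $\operatorname{Var}f(\zeta)\le C_P\,\mathbb Ef'(\zeta)^2$, with $C_P=1$ for the standard normal law and $C_P=4$ for the density $e^{-|x|}/2$.

Following Wu (2005), let $X_{t,\{s\}}$ be $X_t$ with $\epsilon_s$ replaced by an independent copy, and put
$$v_l=\tfrac12\mathbb E\{g(X_t)-g(X_{t,\{t-l\}})\}^2.$$
For $Y_t=g(X_t)$, write $Y_{t,m}=\mathbb E(Y_t\mid\epsilon_{t-m+1},\dots,\epsilon_t)$, with $Y_{t,0}=\mathbb EY_t$. Efron–Stein, applied to the vectors $\epsilon_s$, and Minkowski's inequality give
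$$\mathbb E(Y_t-Y_{t,m})^2\le\sum_{l\ge m}v_l,\qquad \operatorname{Var}S_n(g)\le\sum_{s\le n}\Big(\sum_{t=s\vee1}^n\sqrt{v_{t-s}}\Big)^2\le n\Big(\sum_{l\ge0}\sqrt{v_l}\Big)^2.\tag{9}$$

### 4.1 Proofs of Theorems in Section 2

**Lemma 1.** *Let $h\in\mathcal H_p$ and $g\in\mathcal G_p$. Fix a trajectory of (1) and a time $s$. For each $i\le p$, let $X^{[i]}$ be the trajectory obtained by adding $d_i$ to $\epsilon_s^{(i)}$, where $|d_i|\le x$. Then for all $l\ge0$,*
$$\max_i|g(X^{[i]}_{s+l})-g(X_{s+l})|\le\rho^lx,\qquad \sum_i|g(X^{[i]}_{s+l})-g(X_{s+l})|^2\le\rho^{2l}\Gamma_l(x)^2.$$

*Proof.* Let $\Delta_l$ be the matrix with columns $X^{[i]}_{s+l}-X_{s+l}$. By contraction, each column has norm at most $\rho^lx$, which gives the first bound. The matrix $\Delta_0$ is diagonal, so $\|\Delta_0\|\le x$.

Write $\Delta_{l+1}=J\Delta_l+R$, where $J$ is the Jacobian of $h$ at $X_{s+l}$. Fix a unit vector $e$ and put $b_k=\sup_y|\sum_je_jh_{jk}''(y)|$. The arguments $x_k$ in (3) can be chosen separately for each $k$, so $\|b\|\le\kappa$. Taylor's formula gives
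$$|(R^\top e)_i|\le\tfrac12\sum_kb_kM_{ki},\qquad M_{ki}=(\Delta_l)_{ki}^2.$$
The column sums of $M$ are at most $(\rho^lx)^2$, and its row sums are at most $\|\Delta_l\|^2$. The squared spectral norm of a nonnegative matrix is at most the product of its largest row sum and its largest column sum. Hence $\|M\|\le\rho^lx\|\Delta_l\|$, and
$$\|\Delta_{l+1}\|\le(\rho+\kappa\rho^lx/2)\|\Delta_l\|.$$
It follows that $\|\Delta_l\|\le\rho^l\Gamma_l(x)$. Finally, by Minkowski's inequality,
$$\Big(\sum_i|g(X^{[i]}_{s+l})-g(X_{s+l})|^2\Big)^{1/2}\le\sum_jG_j\Big(\sum_i(\Delta_l)_{ji}^2\Big)^{1/2}\le\|\Delta_l\|.\qquad\square$$

The next lemma turns geometric decay in $L^2$ into an exponential bound. Related inequalities without a $\log n$ factor were proved for geometrically ergodic chains by Dedecker and Gouëzel (2015), and for finitary codings by Chazottes, Gallo and Takahashi (2026). We prove the form that we need.

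**Lemma 2.** *Let $Y_t=\Phi(\dots,\epsilon_{t-1},\epsilon_t)$, where the $\epsilon_t$ are arbitrary i.i.d. random vectors and $|\Phi|\le1$. Suppose $\mathbb E(Y_t-Y_{t,m})^2\le R\rho^{2m}$ for all $m\ge0$. Then*
$$\mathbb P\Big(\Big|\sum_{t=1}^n(Y_t-\mathbb EY_t)\Big|\ge z\Big)\le2\exp\Big\{-\frac{z^2}{Cn\log(2+R)}\Big\},$$
*where $C$ depends only on $\rho$.*

*Proof.* Assume first that $R\le1/\rho$. We may take $0<z\le2n$. Put $m=\lceil C_1\log(4n/z)\rceil$, with $C_1$ to be chosen.

The event $B_{t,l}=\{|Y_{t,l}-Y_{t,l-1}|>\rho^{l/2}\}$ depends only on the innovations with indices in $(t-l,t]$. Its probability is at most $\rho^{l-3}$. Call $t\in\{1,\dots,n\}$ bad if $B_{t,l}$ occurs for some $l>m$, and let $\mathcal N$ be the number of bad times. Since $Y_{t,l}\to Y_t$ almost surely,
$$\sum_{t=1}^n|Y_t-Y_{t,m}|\le2\mathcal N+Cn\rho^{m/2}.$$

Take the largest bad time and one of its intervals, discard the times that it covers, and repeat. This produces disjoint intervals whose events all occur and whose total length is at least $\mathcal N$. Events on disjoint intervals are independent. Summing over all disjoint families therefore gives
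$$\mathbb Ee^{\lambda\mathcal N/2}\le\prod_{t=1}^n\prod_{l>m}\{1+\rho^{-l/2}\mathbb P(B_{t,l})\}\le\exp(Cn\rho^{m/2}).$$
Choose $C_1$ so that $Cn\rho^{m/2}\le z\min(1/4,\lambda/32)$ in both displays. Then
$$\mathbb P\Big(\sum_{t=1}^n|Y_t-Y_{t,m}|\ge z/2\Big)\le\mathbb P(\mathcal N\ge z/8)\le e^{-\lambda z/32}\le e^{-cz^2/n}.$$

For $1\le l\le m$, the variable $Y_{l,l}$ is independent of $Y_{0,m}$, and its $L^2$ distance from $Y_{l,m}$ is at most $\rho^{l-1/2}$. Hence $|\operatorname{Cov}(Y_{0,m},Y_{l,m})|\le\rho^{l-1/2}$. Split $\sum_t(Y_{t,m}-\mathbb EY_t)$ into consecutive blocks of length $m$, the last possibly shorter. Each block sum is bounded by $2m$, and its variance is at most $C$ times its length. The odd blocks are independent, and so are the even blocks. The classical Bernstein inequality gives
$$\mathbb P\Big(\Big|\sum_{t=1}^n(Y_{t,m}-\mathbb EY_t)\Big|\ge z/2\Big)\le4\exp\{-cz^2/(n+mz)\}.$$
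Since $mz\le Cn$, the two estimates give the bound $5e^{-cz^2/n}$. Decreasing $c$ replaces $5$ by $2$.

If $R>1/\rho$, let $d=\lceil\lambda^{-1}\log R\rceil$. Each subsequence $(Y_{j+dt})_t$ has the form in the lemma, with blocks of $d$ innovations as its i.i.d. inputs. It falls under the first case, because $R\rho^{2dm}\le\rho^{2m-1}$ for $m\ge1$ and $\operatorname{Var}Y_t\le1$. By the triangle inequality, the full centered sum has sub-Gaussian norm at most $C\min(n,d)\lceil n/d\rceil^{1/2}\le C\sqrt{nd}$. $\square$

**Proof of Theorem 1. Part (i).** Take $\xi$ independent of all the innovations. If $\epsilon$ is one scalar innovation and $\Psi\ge0$ is symmetric, then exchangeability gives
$$\tfrac12\mathbb E\Psi(\xi,\epsilon)\le\mathbb E\Psi(\xi,\epsilon)\mathbf 1\{|\xi|\ge|\epsilon|\}.\tag{10}$$
Apply Efron–Stein to the coordinates of $\epsilon_s$, and then (10), using the same $\xi$ for every coordinate. The resulting perturbations are
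$$d_i=(\xi-\epsilon_s^{(i)})\mathbf 1\{|\xi|\ge|\epsilon_s^{(i)}|\},\qquad |d_i|\le2|\xi|.\tag{11}$$
Lemma 1 now yields
$$v_l\le\rho^{2l}\,\mathbb E\Gamma(2|\xi|)^2.\tag{12}$$

Let $x\ge2$. In (5), each factor with $x\rho^m\ge1$ is at most $Cx\rho^m$, and the remaining factors have a bounded product. Therefore
$$\log\Gamma(x)^2\le\lambda^{-1}\log^2x+C\log x.\tag{13}$$
The condition $\rho<\rho_c$ means $a>1/\lambda$, so the expectation in (12) is finite. Part (i) follows from (9) and Lemma 2.

**Part (ii).** We combine Lemma 1 with the entropy method, in the spirit of Bobkov and Ledoux (1997). Start the recursion at $X_{-T}=0$, and let $f=\sum_{t=1}^ng(X_t)$. This is a function of finitely many scalar innovations and is $(1-\rho)^{-1}$-Lipschitz in each. Its moment generating function is therefore finite for $|\omega|\le c_0(1-\rho)$.

Let $D_{s,i}$ be the change in $f$ caused by the perturbation (11) of $\epsilon_s^{(i)}$. Lemma 1 and the calculation in (9) give
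$$|D_{s,i}|\le\frac{2|\xi|}{1-\rho},\qquad \sum_{s,i}D_{s,i}^2\le\frac{n\Gamma(2|\xi|)^2}{(1-\rho)^2}.$$
By Jensen's inequality, $\operatorname{Ent}_{s,i}e^{\omega f}\le\operatorname{Cov}_{s,i}(\omega f,e^{\omega f})$. Write this covariance using two copies of the innovation and apply (10). For $|\omega|\le c_0(1-\rho)/4$ we obtain
$$\operatorname{Ent}e^{\omega f}\le\sum_{s,i}\mathbb E\big[e^{\omega f}\omega D_{s,i}(e^{\omega D_{s,i}}-1)\big]\le\frac{n\omega^2}{(1-\rho)^2}\,\mathbb E\big[\Gamma(2|\xi|)^2e^{c_0|\xi|/2}\big]\,\mathbb Ee^{\omega f}.$$
The last step uses $y(e^y-1)\le y^2e^{|y|}$ and the independence of $\xi$ and $f$. The expectation over $\xi$ is finite by (13).

Herbst's argument gives $\mathbb Ee^{\omega(f-\mathbb Ef)}\le e^{Cn\omega^2}$ in this range. As $T\to\infty$, $f-\mathbb Ef$ converges to $S_n(g)$ in $L^2$, so Fatou's lemma gives the same bound for $S_n(g)$. Chernoff's inequality completes the proof. $\square$

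### 4.2 Proofs of Theorems in Section 3

**Proof of Proposition 1.** *Depth and dimension.* We have $\log A_l=L-l\log(1/r)+O(\log L)$, uniformly in $l$. Hence
$$\sum_{l\ge1:\,A_l\ge A^\gamma}\log k_l^*=\frac{\theta(1-\gamma^2)}{\log(1/r)}L^2+O(L\log L).$$
On the other hand, $\log N\le-\log\bar F(A)=(a+o(1))L^2$. By (6), for large $A$ the depth $D$ exists and $A_D\ge A^\gamma$. Level $l\ge1$ has $N/(k_1\cdots k_{l-1})$ coordinates, so $p\le3N\le3/\{2\bar F(A)\}$.

*Membership in $\mathcal H_p$.* All the maps in (8) are additive and smooth. The output of a leaf has derivative at most $1$ and second derivative at most $C/w$ in absolute value. For a gate at level $l$,
$$\|\nabla u_v\|\le\frac{A_l}{\sqrt{k_l}\,y_l(1-3\eta)}=1.$$
Its vector of second derivatives has norm at most $C/y_l$. Since $y_l\ge A_l^{1-\theta}\ge A^{\gamma(1-\theta)}$, all these second-derivative norms are below $\kappa$ for large $A$.

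The Jacobian of $h$ has one nonzero block for each gate. The rows of this block are the coordinates of the gate, and its columns are those of the children. Different blocks share neither rows nor columns. Each block is $\rho Q_{k_l}$ times a matrix whose rows have disjoint supports and norms at most $1$. Thus the Jacobian has norm at most $\rho$. The same argument bounds the matrix of second derivatives by $\kappa$.

The map $h$ does not depend on the coordinates of the root. The root output $U_t$ uses the innovations of level $l$ only at time $t-D+l$, where the leaves form level $0$. Different values of $t$ therefore use disjoint sets of innovations, and the root output is a readout. We now fix $t$ and consider only these innovations.

*Faults.* Call a coordinate at level $l\ge1$ faulty if its innovation exceeds $\eta y_l/2$ in absolute value. For large $A$, this has probability at most
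$$\bar F(\eta A_l^{1-\theta}/2)\le A_l^{-4\theta}.$$
If $a>0$, the inequality holds because $\bar F$ decays faster than every power. If $a=0$, it follows from Chebyshev's inequality and $\theta=1/6$.

For $1\le l<D$, group the coordinates of level $l$ according to the parent of their gate. A group has $k_lk_{l+1}\le A_l^{4\theta}$ members. With $m=\lceil L^2\rceil$, it therefore contains at least $m$ faults with probability at most $1/m!$. There are at most $N=e^{O(L^2)}$ groups, and $N/m!\to0$. The root contains a fault with probability at most $A_D^{-2\theta}$. So, with probability $1-o(1)$, every group has fewer than $m$ faults and the root has none. Call this event $\Omega$.

*Propagation.* Let $E_0$ be the event that all leaf innovations are at most $x_0$ in absolute value. Let $E_1$ be the event that one of them exceeds $x_0+w$ in absolute value and the others are at most $x_0$. The choice of $N$ and $x_0$ gives
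$$\mathbb P(E_0)\ge\tfrac12,\qquad \mathbb P(E_1)\ge N\bar F(x_0+w)\{1-N\bar F(x_0)\}\ge\tfrac1{16}.$$
On $E_0\cup E_1$, put $b_v=1$ if the subtree rooted at $v$ contains the exceptional leaf, and $b_v=0$ otherwise. The output of a leaf $v$ is exactly $A_0b_v$.

We claim that on $\Omega\cap(E_0\cup E_1)$, every non-faulty coordinate of a level-$l$ gate $v$ satisfies $\chi(x_{v,j}/y_l)=b_v$. We argue by induction on $l$. The children $i$ of $v$ satisfy
$$\sum_i|u_i-A_{l-1}b_i|\le\eta A_{l-1}/2.\tag{14}$$
For $l=1$ the left side is zero. For $l\ge2$ it is at most $mA_{l-1}/k_{l-1}$ by the induction hypothesis, and $k_{l-1}\ge A^{2\theta\gamma}/2\ge2m/\eta$ for large $A$.

At most one child has $b_i=1$, and every entry of $Q_{k_l}$ has absolute value $k_l^{-1/2}$. By (14), $|h_{v,j}|$ is therefore within $\eta y_l/2$ of $y_lb_v$. Adding a non-faulty innovation gives $\big||x_{v,j}|/y_l-b_v\big|\le\eta$, which proves the claim.

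The root has no faults on $\Omega$. Hence $U_t=0$ on $\Omega\cap E_0$, and $U_t=A_D\ge A^\gamma$ on $\Omega\cap E_1$. Both events have probability at least $1/20$ for large $A$. $\square$

**Proof of Proposition 2.** Append the coordinate $W_t=\rho U_{t-1}+\epsilon_t^{(p+1)}$. The $W_t$ are i.i.d., and $\operatorname{Var}W_t\ge\rho^2\delta^2B^2$. For large $B$, each of the events $\{W_t\le\rho B/3\}$ and $\{W_t\ge2\rho B/3\}$ has probability at least $\delta/2$. By the pigeonhole principle, some interval $(y,y+\sqrt B)$ between these two levels has probability at most $C/\sqrt B$. The variables $b_t=\mathbf 1\{W_t\ge y+\sqrt B\}$ are i.i.d. Bernoulli, with mean $\nu\in[\delta/2,1-\delta/2]$.

Put $T=c_1\sqrt B$, with $c_1$ small. Choose a smooth $f:\mathbb R\to[0,T]$ that equals $0$ to the left of the interval and $T$ to its right, with $|f'|\le\min(\rho,\kappa)/2$ and $|f''|\le\kappa$. Append a second coordinate
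$$Z_t=\alpha Z_{t-1}+f(W_{t-1})+\epsilon_t^{(p+2)},\qquad \alpha=\rho/10.$$
In both matrices in (3), the two new rows use disjoint sets of columns, on which the old rows vanish. The enlarged model therefore belongs to $\mathcal H_{p+2}$.

Since $\mathbb E|f(W_t)-Tb_t|\le C$, we have
$$\mathbb E\Big|Z_t-T\sum_{l\ge0}\alpha^lb_{t-1-l}\Big|\le C.$$
Let $m=\lfloor\log B/\{4\log(1/\alpha)\}\rfloor$, so that $T\alpha^m\ge c_1B^{1/4}$. By Markov's inequality, with probability $1-O(B^{-1/4})$ the variable $Z_t$ is within $2T\alpha^m$ of $T\sum_{l<m}\alpha^lb_{t-1-l}$. For distinct binary words, these sums differ by at least $(8/9)T\alpha^{m-1}\ge8T\alpha^m$. Hence, for large $B$, there is a $1$-Lipschitz $g:\mathbb R\to[-1,1]$ such that
$$\mathbb P\{g(Z_t)\ne\operatorname{sign}M_t\}=O(B^{-1/4}),\qquad M_t=\frac{\sum_{l=0}^{m-1}(b_{t-1-l}-\nu)}{\sqrt{m\nu(1-\nu)}}.$$

By the Berry–Esseen theorem, $\mathbb Eg(Z_t)=o(1)$ and $\mathbb P(|M_1|\le1/10)\le1/10+o(1)$ as $B\to\infty$. Let $n\le m/1000$. The increments $M_{t+1}-M_t$, $1\le t<n$, are independent and centered, with variance $2/m$. Kolmogorov's inequality gives
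$$\mathbb P\Big(\max_{1\le t\le n}|M_t-M_1|\ge1/10\Big)\le1/5.$$
So, with probability at least $7/10-o(1)$, the values $g(Z_1),\dots,g(Z_n)$ all equal $1$ or all equal $-1$. On this event $|S_n(g)|\ge n/2$ for large $B$. Substituting $z=n/2$ in (4) gives $K_{p+2}\ge n/(4\log4)$. $\square$

**Proof of Theorem 2.** Apply Proposition 2 to the network of Proposition 1, with $B=A^\gamma$. For large $A$, the resulting dimension is at most $2/\bar F(A)$. Larger dimensions are reached by adding pure noise coordinates. For the last assertion, fix $n$ and take $A$ sufficiently large. $\square$

**Proof of Theorem 3.** For both laws, the lower limit in (2) is a limit. It equals $1/(2\sigma^2)$ in (i) and $0$ in (ii).

*Lower bounds.* Choose $A$ with $\bar F(A)=2/p$. Then $\log A\sim\sqrt{2\sigma^2\log p}$ in (i), and $A\asymp p^{1/q}$ in (ii). When $\rho>\rho_c$, Theorem 2 gives the lower bounds for $K_p$. Letting $\gamma\uparrow\sqrt{1-a\lambda}$ gives those for $V_p$. When $\rho\le\rho_c$, it suffices to note that $V_p\ge\operatorname{Var}\xi$.

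*A common upper bound.* Suppose $\xi=T(\zeta)$, where $\zeta$ has Poincaré constant $C_P$. As a function of $\epsilon_{t-l}$, the variable $g(X_t)$ is $\rho^l$-Lipschitz. Efron–Stein and the Poincaré inequality give
$$v_l\le\rho^{2l}R_p,\qquad R_p=C_P\,\mathbb E\max_{i\le p}T'(\zeta_i)^2,\tag{15}$$
where the $\zeta_i$ are independent copies of $\zeta$. By (9) and Lemma 2, $V_p\le CR_p$ and $K_p\le C\log(2+R_p)$.

*Student innovations.* Let $\zeta$ have density $e^{-|x|}/2$, and let $T$ be increasing. If $F$ is the Student distribution function, then
$$T'=\frac{\min(F,1-F)}{F'}\circ T\le C(1+|T|).$$
Hence $R_p\le Cp^{2/q}$, which proves (ii).

*Log-normal innovations.* Take $\zeta$ standard normal and $T(x)=e^{\sigma x}$. Put $\ell_p=\sqrt{2\sigma^2\log p}$. For $k\ge1$,
$$R_p\le\sigma^2(p\,\mathbb E\xi^{2k})^{1/k}=\sigma^2\exp(k^{-1}\log p+2k\sigma^2).$$
Optimizing in $k$ gives $R_p\le\sigma^2e^{2\ell_p}$ for large $p$. This proves $K_p\le C\sqrt{\log p}$.

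The sharp constant for $V_p$ requires a better estimate at short lags. By Theorem 1 we may assume $a\lambda\le1$. Let $f$ be a Lipschitz function of one innovation $\epsilon$, and let $y>0$. Splitting according to whether $\max(\xi,\epsilon)\le y$ gives
$$\operatorname{Var}f(\epsilon)\le\operatorname{Var}f(\epsilon\wedge y)+\mathbb E\{f(\xi)-f(\epsilon)\}^2\mathbf 1\{\xi\ge\epsilon,\ \xi>y\}.$$
By the Gaussian Poincaré inequality, the first term is at most $\sigma^2y^2\mathbb Ef'(\epsilon)^2$. Sum over the coordinates of $\epsilon_{t-l}$, and use Lemma 1 for the second term. This gives
$$v_l\le\rho^{2l}\big[\sigma^2y^2+\mathbb E\Gamma_l(2\xi)^2\mathbf 1\{\xi>y\}\big].\tag{16}$$

Put $\gamma_0=\sqrt{1-a\lambda}$ and $b_0=(1+\gamma_0)/a$. Then
$$b_0\ge\lambda,\qquad 1-\lambda/b_0=\gamma_0,\qquad 2/b_0-\lambda/b_0^2=a.$$
Fix $b>b_0$. The function $s\mapsto2s-\lambda s^2$ is strictly increasing on $[0,1/\lambda]$, so $a':=2/b-\lambda/b^2<a$.

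For $l\ge1$, take $y=e^{bl}$ in (16). If $x=\log\xi>bl$, then $\xi\rho^m\ge1$ for all $m<l$, and (5) gives
$$\log\Gamma_l(2\xi)^2\le2lx-\lambda l^2+Cx\le a'x^2+Cx.$$
The density of $\log\xi$ is proportional to $e^{-ax^2}$. So the expectation in (16) is bounded uniformly in $l$. It is also finite for $l=0$. Together with (15), this yields
$$\sqrt{v_l}\le Ce^{-\lambda l}\min(e^{bl},e^{\ell_p}).$$
Summing the two geometric series on either side of $l=\ell_p/b$, and using (9), we get
$$V_p\le C\exp\{2(1-\lambda/b)\ell_p\}.$$
Let $p\to\infty$ and then $b\downarrow b_0$. The upper limit of $\log V_p/\sqrt{\log p}$ is at most $2\gamma_0\sqrt{2\sigma^2}=2\sqrt{2\sigma^2+\log\rho}$. $\square$

**Proof of Proposition 3.** Contraction alone gives $v_l\le p\rho^{2l}$, so $K_p\le C\log(2+p)$ by (9) and Lemma 2.

For the lower bounds, let $k$ be a power of two. Let $M$ be the incidence matrix between the $k^2$ non-vertical lines and the $k^2$ points of $\mathbb F_k^2$, and put $\tilde M=M-k^{-1}\mathbf 1\mathbf 1^\top$. Distinct parallel lines are disjoint, and non-parallel lines meet once. Hence $\tilde M\tilde M^\top=MM^\top-\mathbf 1\mathbf 1^\top$ is block diagonal with blocks $kI_k-\mathbf 1\mathbf 1^\top$, and $\|\tilde M\|=\sqrt k$.

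Put $R=\lceil\sqrt k/\rho\rceil$. Take $k^2$ pure noise coordinates, forming a vector $e_t$, and $k^2$ further coordinates
$$X_t^{(j)}=R^{-1}(\tilde Me_{t-1})_j+\epsilon_t^{(j)}.$$
Modulo one, every $RX_t^{(j)}$ equals $-\mathbf 1^\top e_{t-1}/k$. Therefore
$$U_t:=\frac{c_2}{kR^\beta}\sum_j\sin(2\pi RX_t^{(j)})=-c_2kR^{-\beta}\sin(2\pi\mathbf 1^\top e_{t-1}/k).$$

The gradient of the additive function defining $U_t$ has norm at most $2\pi c_2$. Its Hölder constant of order $\beta-1$, from $\ell_\infty$ to $\ell_2$, is at most $4\pi^2c_2$. For small $c_2$, it is a readout for the modified class. Since $\mathbf 1^\top e_{t-1}/k$ converges in law to $N(0,1)$, it has a $(ck^{1-\beta/2},\delta)$-gap for some fixed $\delta>0$.

The proof of Proposition 2 applies to this class, because the link $f$ used there satisfies
$$|f'(x)-f'(y)|\le\kappa\min(1,|x-y|)\le\kappa|x-y|^{\beta-1}.$$
Taking the largest power of two $k$ with $2k^2+2\le p$ gives both lower bounds. $\square$
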